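# The Price of a Small Candidate Set: Time–Space Trade-offs for Association-Ordered Markov Blanket Discovery

Claude

*Autonomous unpublished manuscript*

Markov blanket (MB) discovery algorithms such as BAMB admit features in order of their association with the target and discard false positives early, in order to save both time and data. We prove limits on this strategy, assuming faithfulness and exact tests. We study *strongest-first searches*, which repeatedly admit the most associated feature that is still dependent on the target. For every continuous association measure and $10\le s\le m\le n/(312s)$, we construct a network with $n$ features and an MB of size four. On it, immediate pruning never holds more than $s$ candidates, yet every strongest-first search with room for $m$ candidates makes $(n/(sm))^{\Omega(s)}$ admissions, whichever candidates it conditions on or discards. The exponent is tight up to a constant factor when $m\le(n/s)^{1-\delta}$ for fixed $\delta>0$. If each pruning step removes exactly the redundant candidates, a second family forces $(n/s)^{\Omega(s)}$ admissions even with room for $(1-\varepsilon)n$ candidates, for fixed $\varepsilon\le 1/2$ and $10\le s\le\varepsilon^2n/24$. The admission rule is responsible for these costs: we give a general algorithm that uses $O(n^4)$ tests and conditions on at most $s$ features on both families, although its computation between tests is exponential.

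CCS Concepts: • **Computing methodologies** → Feature selection.

Additional Key Words and Phrases: Markov blanket, Bayesian network, Lower bound, Time–space trade-off

## 1 INTRODUCTION

The Markov blanket (MB) of a target is the smallest set of features that makes all other features uninformative about it. In a faithful Bayesian network it consists of the target's parents, children, and spouses [15]. Finding it with conditional independence (CI) tests has two costs. The number of tests governs the running time, and the size of the conditioning sets governs the amount of data needed.

Ling et al. [9] designed BAMB to balance these costs. BAMB takes features in decreasing order of association with the target and removes false positives after every admission, so that its candidate sets stay small. Its stated cost is $2^{|\mathbf{PC}|}$ tests per feature, up to a constant, where $\mathbf{PC}$ is the set of parents and children.

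However, a discarded feature may be needed later. We show that BAMB can lose a spouse in this way even with exact tests (Proposition 1). The natural repair is to let discarded features compete for admission again. This raises a question about the design itself. Suppose that pruning does keep the candidate set down to $s$ of the $n$ features. Can the search then finish in $2^{O(s)}\mathrm{poly}(n)$ steps, perhaps with some extra room and a good policy for what to keep?

We show that it cannot. Our contributions are as follows.

(1) We prove a time–space trade-off for all strongest-first searches (Definition 3). Where immediate pruning needs room $s$, room $m$ can still leave $(n/(sm))^{\Omega(s)}$ admissions, for $10\le s\le m\le n/(312s)$. This holds even if the policy for conditioning and discarding knows the true network (Theorem 3).

(2) For searches whose pruning steps remove exactly the redundant features, we obtain $(n/s)^{\Omega(s)}$ admissions unless almost all features are held at once (Theorem 4). For these searches, staying within a factor $\alpha$ of the irredundant size costs $(2\alpha)^{\Theta(n/\alpha)}$ admissions in the worst case, for $1\le\alpha\le n/960$ (Corollary 1).

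(3) We give an algorithm outside this class, SKIP, which uses $O(n^4)$ tests and exponential computation. Its conditioning sets are no larger than the candidate sets of the rank-ordered search that it shortcuts (Theorem 5). On our hard networks they have size at most $s$.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 proves the lower bounds, Section 5 presents SKIP, and Section 6 concludes.

## 2 RELATED WORK

Grow-Shrink [12] and IAMB [18] complete a growing phase before removing anything. They admit each feature at most once, but their candidate sets may become large. The same is true of forward-backward selection with early dropping, for which two forward runs suffice under faithfulness [2]. Inter-IAMB [18] and HITON [1] interleave admission with removal. STMB [4] finds spouses using tests on the target alone, and BAMB [9] interleaves this spouse search with the search for parents and children. Yu et al. [19] survey these methods and observe that false candidates can inflate BAMB's spouse sets.

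The closest lower bounds concern learning a whole graph. Korhonen et al. [6] show that, with tests of limited size, learning a Markov network can take $n^{\Omega(\kappa)}$ tests, where $\kappa$ is its maximum pairwise connectivity. Franquesa Monés et al. [3] show that causal discovery needs a number of tests exponential in the largest undirected clique of the essential graph. Both arguments show that few tests reveal too little information. By Corollary 2, no argument of that kind can give our bounds on our networks.

Our proofs borrow from several areas. Long runs of greedy methods built from nested repetition go back to Klee and Minty [5], and Mairal and Yu [11] gave such an example for the Lasso path. The interval counting in Theorem 3 is the pebbling technique of Tompa [17] and Lengauer and Tarjan [8]. Section 5 combines Murty's least-index rule [14], the unique-sink viewpoint [16], and the halving algorithm [10].

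The main new step is a faithful network that forces an association-ordered search to play a pebble game. We know of no earlier lower bound that trades admissions against the size of the candidate set for arbitrary discarding policies.

## 3 NOTATIONS AND DEFINITIONS

All variables take finitely many values. Distributions are *faithful* to a directed acyclic graph (DAG) unless stated otherwise, so that independence coincides with d-separation. Tests and association values are exact.

Table 1. Notation

| Symbol | Meaning |
|---|---|
| $T$ | the target |
| $\mathbf U$, $n$ | the features other than $T$, and their number |
| $T\perp X\mid\mathbf Z$ | $T$ and $X$ are independent given $\mathbf Z$ |
| $\mathbf C$, $\mathbf Z$ | the candidate set and a conditioning set |
| $I(T;\mathbf Z)$ | mutual information |

**Definition 1 (Association Measure).** An association measure $dep(T,X\mid\mathbf Z)$ is a nonnegative function of the joint distribution of $T,X,\mathbf Z$. It vanishes exactly when $T\perp X\mid \mathbf Z$, and it is continuous on strictly positive distributions.

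Conditional mutual information, the population form of the $G^2$ statistic, is an example.

**Definition 2 (Core).** A feature $X\in\mathbf Z$ is *redundant* in $\mathbf Z$ if $T\perp X\mid\mathbf Z\setminus\{X\}$. The other features of $\mathbf Z$ form $\mathrm{core}(\mathbf Z)$. In particular, $\mathrm{core}(\mathbf U)$ is the MB of $T$.

**Definition 3 (Strongest-First Search).** The search starts with $\mathbf C=\emptyset$ and repeats the following round.

1. Choose $\mathbf Z\subseteq\mathbf C$. If no feature outside $\mathbf Z$ is dependent on $T$ given $\mathbf Z$, stop and output $\mathrm{core}(\mathbf Z)$.
2. Among these dependent features, *admit* to $\mathbf C$ one that maximizes $dep(T,X\mid\emptyset)$ (the *marginal rule*) or $dep(T,X\mid\mathbf Z)$ (the *conditional rule*).
3. Discard any subset of $\mathbf C$.

All choices, including the breaking of ties, may depend on the true network. The *time* is the number of admissions, and the *space* is the largest size reached by $\mathbf C$.

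**Definition 4 (Pruning and Eager Searches).** A *pruning search* is a strongest-first search that always takes $\mathbf Z=\mathbf C$, and in step 3 either keeps $\mathbf C$ or replaces it by $\mathrm{core}(\mathbf C)$. An *eager search* makes this replacement in every round.

With the conditional rule, never pruning before the end gives IAMB, and pruning eagerly gives Inter-IAMB. The marginal rule uses BAMB's ordering.

**Theorem 1** [7, 15]. D-separation satisfies decomposition, weak union, contraction, intersection, and composition. A set $\mathbf Z$ d-separates $T$ from $X$ if and only if it separates them in the moral graph of the smallest ancestral set containing $\mathbf Z\cup\{T,X\}$.

**Theorem 2** [13]. For any DAG on binary variables, the conditional probability tables that give an unfaithful distribution have Lebesgue measure zero.

For $\mathbf Y\subseteq\mathbf W\subseteq \mathbf U$, Theorem 1 gives
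$$\mathrm{core}(\mathbf W)\subseteq\mathbf Y\iff T\perp\mathbf W\setminus\mathbf Y\mid\mathbf Y\iff T\perp X\mid\mathbf Y\ \text{ for all }X\in\mathbf W\setminus\mathbf Y.\tag{1}$$
The first equivalence uses intersection and weak union, and the second uses decomposition and composition. When (1) holds, contraction and decomposition also give $\mathrm{core}(\mathbf Y)=\mathrm{core}(\mathbf W)$. Hence every strongest-first search that stops outputs the MB.

In a pruning search, $I(T;\mathbf C)=I(T;\mathrm{core}(\mathbf C))$ increases strictly with each admission and is unchanged by pruning. So no core is repeated, and if all cores have size at most $s\le n$, then
$$\text{time}\ \le\ \sum_{i\le s}\binom ni\ \le\ (en/s)^s.\tag{2}$$

BAMB as published is not a strongest-first search, because it reconsiders a discarded feature only as a spouse for later admissions. The following example explains why our model allows general readmission.

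**Proposition 1.** For every association measure, there is a faithful network with four features on which BAMB, with exact tests, omits a member of the MB.

*Proof:* Take the edges $X\to P_1$, $X\to P_2$, $P_1\to P_2$, $P_1\to T$, $P_2\to T$, $T\to A$, and $X\to A$. Then $X$ is a spouse of $T$, and its only separating set is $\{P_1,P_2\}$.

Start with independent fair bits $X,P_1,A$. Let $P_2=X\oplus P_1$ and $T=P_1\oplus P_2$, each flipped independently with probability $1/4$. Only $X$ has positive marginal association. Make $A$ depend slightly on $T$, and then perturb to a faithful distribution by Theorem 2. BAMB now processes $X$, then $A$, then the two parents.

We follow Algorithm 1 of [9], leaving each tested feature out of its own conditioning set. Line 20 uses an undefined separating set for features not yet separated. The argument holds whether these are skipped or given the empty set.

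The feature $X$ is still a PC candidate during the spouse scans for $A$ and for the first parent, so both scans exclude it. Once the second parent is admitted, $X$ leaves the PC candidates at line 12, if it has not left already. If the last scan adds $X$ as a spouse, line 30 removes it. Thus $X$ is not output. ∎

## 4 THE LOWER BOUNDS

Section 4.1 describes the networks, and Section 4.2 establishes how searches behave on them. Section 4.3 traces a pruning search, and Section 4.4 derives the bounds.

### 4.1 Network Description

A *block graph* $H$ encodes a program whose subroutines call one another. It has a target $T$, a hub $z$, and blocks $1,\dots,N$. Block $N$ is the *root*.

- Block $u$ has a *track* $v_{u,1}\to\dots\to v_{u,\ell_u}$ and an edge $z\to v_{u,1}$. We write $v_{u,0}=z$. The last track node is the *port* $p_u$.
- A position $(u,i)$ may *call* one block $f(u,i)<u$. In that case block $u$ has a childless node $c_{u,i}$, called a *link*, with parents $v_{u,i}$ and $p_{f(u,i)}$.
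- The target has parents $z$ and $p_N$, and no children.

We count $z$ as a track node that belongs to no block. The *depth* is the largest number of calls in a chain of calls starting at the root. The nodes other than $T$ are ordered with $z$ first and then block by block. Within block $u$ the order is $c_{u,1},v_{u,1},c_{u,2},v_{u,2},\dots$, omitting absent links.

The network $G$ is the *doubling* of $H$. Each node $g\ne T$ becomes two binary features $g'\to g''$, its *twins*. Each edge of $H$ becomes all edges from the twins of its tail to the twins of its head, or to $T$. Thus $G$ has in-degree at most five, and the MB of $T$ consists of its four parents. To reach exactly $n$ features we add independent fair bits. These are never admitted, and we ignore them.

Write $D(F)$ for the set of twins of a node set $F$. A node is *touched* in a feature set if the set contains at least one of its twins, and *full* if it contains both. An admission *enters* a node if it changes that node from untouched to touched in $\mathbf C$.

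### 4.2 Correctness of the Construction

Doubling lets us hide the value of each node in the parity of its twins. We can then control how much a single twin reveals.

**Lemma 1.** For every block graph and association measure, there is a strictly positive distribution faithful to $G$ with the following properties.

(a) If the node of $X$ precedes the node of $Y$, then $dep(T,X\mid\emptyset)>dep(T,Y\mid\emptyset)$.

(b) Suppose that either rule, conditioning on $\mathbf Z$, selects a twin of a node $g$ that is untouched in $\mathbf Z$. Then every feature outside $\mathbf Z$ whose node precedes $g$ is independent of $T$ given $\mathbf Z$.

*Proof:* *1) A family of distributions.* Let $Q$ be a strictly positive binary distribution faithful to $H$. Given biases $\beta_g\in[0,1)$, define $P_\beta$ by drawing node values from $Q$ and then drawing each pair of twins independently. If $g=1$, the pair is uniform on $\{01,10\}$. If $g=0$, it is $00$ with probability $(1+\beta_g)/2$ and $11$ otherwise. Then $P_\beta$ is strictly positive, is continuous in $\beta$, and factorizes over $G$. We use three facts.

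(i) If $\beta_g=0$, a single twin of $g$ is a fair bit, independent of $T$ and the twins of all other nodes jointly.

(ii) Suppose $\beta_g>0$ and $g\notin F$ is d-connected to $T$ given $F$ in $H$. Then each twin of $g$ is dependent on $T$ given $D(F)$. This holds because the channel from $g$ to that twin has an invertible $2\times2$ matrix.

(iii) If $F$ d-separates $T$ from a node set $A$ in $H$, then $D(F)$ d-separates $T$ from $D(A)$ in $G$. Indeed, in any distribution that factorizes over $G$, the pairs of twins factorize over $H$. Apply this to a distribution faithful to $G$.

*2) The required inequalities.* Call $(\mathbf Z,g)$ *premature* if $g$ is untouched in $\mathbf Z$ and some feature outside $\mathbf Z$, of a node preceding $g$, is d-connected to $T$ given $\mathbf Z$. For each such pair we find $X\notin\mathbf Z$ and require
$$dep(T,X\mid\mathbf Z)>dep(T,Y\mid\mathbf Z)\quad\text{for both twins }Y\text{ of }g.\tag{3}$$

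Let $F$ be the set of full nodes. Let $A$ consist of the nodes outside $F$ that are touched or precede $g$. Some $h\in A$ is d-connected to $T$ given $F$ in $H$. Otherwise (iii), weak union, and decomposition would show that the pair is not premature.

*Case 1: some such $h$ is touched.* Let $X$ be its missing twin. At $\beta=0$, the law of $T$ given $\mathbf Z$ is $Q(T\mid F)$, and its law given $\mathbf Z\cup\{X\}$ is $Q(T\mid F,h)$. These differ, so the left side of (3) is positive. The right side is zero by (i). Hence (3) holds at $\beta=0$.

*Case 2: no such $h$ is touched.* By composition and (iii), $T\perp\mathbf Z\setminus D(F)\mid D(F)$ under every $P_\beta$. Choose a d-connected $h\in A$, which must precede $g$, and let $X$ be one of its twins. Suppose $\beta_h>0$. Then $T\perp X\mid\mathbf Z$ would imply $T\perp X\mid D(F)$ by contraction and decomposition, contradicting (ii). Hence (3) holds whenever $\beta_h>0$ and $\beta_g=0$.

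Every node is marginally d-connected to $T$ through the hub. So by (i) and (ii), the inequality in (a) for nodes $h$ before $g$ also holds whenever $\beta_h>0$ and $\beta_g=0$.

*3) Choosing the biases.* Start at $\beta=0$ and make the biases positive one at a time, in node order. Choose each so small that all required inequalities that currently hold remain true. This is possible because they are strict, finite in number, and have continuous sides.

Just before $\beta_g$ is raised, every required inequality with a twin of $g$ on its right side holds. So all of them hold at the end. By Theorem 2, a further small perturbation makes the distribution faithful to $G$ and preserves them. At a premature pair, (a) prevents the marginal rule from selecting a twin of $g$, and (3) prevents the conditional rule from doing so. ∎

From now on, $G$ carries this distribution. Given $\mathbf Z$, form an undirected graph $\Gamma(\mathbf Z)$ on $T$ and the track nodes. It has the edges of $H$ among these vertices, and an edge between the two parents of each touched link. Let $R(\mathbf Z)$ be the set of vertices reachable from $T$ without visiting a full node.

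A track node is *exposed* if it has a neighbor in $R(\mathbf Z)$. A link is *exposed* if it has a parent in $R(\mathbf Z)$. Removing twins of unexposed nodes changes neither $R(\mathbf Z)$ nor the set of exposed nodes.

**Lemma 2.** A twin $X$ of $g$ is dependent on $T$ given $\mathbf Z\setminus\{X\}$ if and only if $g$ is exposed.

*Proof:* A shortest path witnessing the exposure of $g$ does not pass through $g$. If $g$ is a link, it does not use the edge contributed by $g$. So the exposure of $g$ does not depend on its own twins, and we may assume $X\notin\mathbf Z$.

Suppose $g$ is exposed, and take such a shortest path. Replace each track node by a twin outside $\mathbf Z$, replace each link edge by a twin of that link in $\mathbf Z$, and end at $X$. Track nodes have at most one parent in $H$, so their twins are non-colliders on this path. The inserted link twins are colliders in $\mathbf Z$. The path is therefore open.

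Suppose $g$ is not exposed, and consider the moral graph of Theorem 1. The only links with twins in it are touched links and possibly $g$. Let $\mathbf K$ consist of $T$ and those twins of exposed nodes that lie in this graph but not in $\mathbf Z$. Each member of $\mathbf K$ other than $T$ belongs to a track node in $R(\mathbf Z)$ or to a touched exposed link.

The neighbors of $T$ belong to $z$ and $p_N$, which are always exposed. For a track node $r\in R(\mathbf Z)$, a neighbor of its twin is $T$ or belongs to one of the following: $r$, a neighbor of $r$ in $\Gamma(\mathbf Z)$, a link with parent $r$, $z$, or $p_N$. For a touched exposed link, a neighbor of its twin belongs to that link or to one of its parents.

All these nodes are exposed, so every neighbor of $\mathbf K$ lies in $\mathbf K\cup\mathbf Z$. Since $X\notin\mathbf K$, the set $\mathbf Z$ separates $T$ from $X$. ∎

Lemmas 1 and 2 give the rule on which the remaining proofs rest.

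> $(\star)$ When a node is entered, it is exposed, and every earlier exposed node is full in $\mathbf Z$.

**Lemma 3.** When any strongest-first search enters $v_{u,i}$, the node $v_{u,i-1}$ is full in $\mathbf C$. If $(u,i)$ calls a block, the port of that block is also full in $\mathbf C$.

*Proof:* The node $v_{u,i}$ is exposed and untouched, so it lies in $R(\mathbf Z)$. Hence $v_{u,i-1}$ and $c_{u,i}$ are exposed, and they are full by $(\star)$. Since $c_{u,i}$ is touched, the port is adjacent to $v_{u,i}$ in $\Gamma(\mathbf Z)$. It is therefore exposed, and full by $(\star)$. Finally, $\mathbf Z\subseteq\mathbf C$. ∎

### 4.3 Tracing a Pruning Search

Define Visit$(u)$ as follows. For $i=1,\dots,\ell_u$, if $(u,i)$ makes a call, list $c_{u,i}$ and run Visit$(f(u,i))$. Then list $v_{u,i}$, whether or not there was a call. The *schedule* is $z$ followed by the list produced by Visit$(N)$.

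For example, let block 1 be a single node $a$, and let both positions of a root $v_1\to v_2$ call it. The schedule is $z,c_1,a,v_1,c_2,a,v_2$. Filling $v_1$ makes $a$ redundant, and entering $c_2$ makes it relevant again.

A node is *attached* to block $f$ if it lies on the track of $f$ or is a link with a parent on that track. Entering $c_{u,i}$ starts a *call to* $f(u,i)$, which ends when $v_{u,i}$ becomes full. The call is *fresh* if no node attached to $f(u,i)$ was touched just before it started.

**Lemma 4.** Consider a pruning search on a block graph of depth at most $K$. As long as all calls have been fresh:

(a) the next node entered is the next node of the schedule, and the search stops only when the schedule is complete;

(b) $|\mathrm{core}(\mathbf C)|\le4K+6$;

(c) outside the calls to a block $f\neq N$, the core contains no twin of a node attached to $f$.

In an eager search, all calls are fresh and the space is at most $4K+6$.

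*Proof:* A *stack* is a sequence $(u_0,i_0),\dots,(u_d,i_d)$ with $u_0=N$ and $u_{j+1}=f(u_j,i_j)$. Put
$$S=\{v_{u_j,i}: j\le d,\ i\ge i_j\},\qquad \Phi=\{z\}\cup\{v_{u_j,i_j-1}:j\le d\}\cup\{c_{u_j,i_j}:j<d\}.$$
Let $v$ be the track node at the last position of the stack. If that position makes a call, let $c$ be its link and $p$ the called port.

The search is *ready* at this stack if three conditions hold: the track nodes of $\Phi$ are full, $S$ is untouched, and the touched links with a parent in $S$ are exactly the links of $\Phi$. It has *returned* if the same holds except that $c$ is also touched and $p$ is full.

By $(\star)$, the first two admissions fill $z$. The search is then ready at the stack $(N,1)$.

In either state, $R(\mathbf C)=S\cup\{T\}$. The untouched exposed nodes are $S$ and the untouched links with a parent in $S$. The earliest of them is $c$ if the search is ready and $c$ exists, and is $v$ otherwise. So the search cannot stop. Pruning preserves the state, as does admitting the second twin of an exposed link. By $(\star)$, the next entry is this earliest node.

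If it is $c$ and the call is fresh, the search becomes ready at the stack extended by $(f(u_d,i_d),1)$.

If it is $v$, then $R(\mathbf C)$ is unchanged until $v$ is full, and $(\star)$ prevents any other entry before then. When $v$ becomes full there are three cases.

- If $v$ is not a port, the search is ready with $i_d$ increased by one.
- If $v$ is a port and $d>0$, the search has returned at the stack without its last pair.
- If $v=p_N$, the search stops.

This proves (a). Throughout these steps, the core and the feature being admitted consist of twins of $\Phi\cup\{c,p,v\}$, which proves (c). We have $|\Phi|\le2d+2$, and $c,p$ exist only if $d<K$. So this set has at most $2K+3$ nodes, which proves (b).

An eager search that is ready holds only twins of $\Phi$. No node of $\Phi$ is attached to the block about to be called, so the call is fresh. The same count bounds its space by $4K+6$. ∎

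### 4.4 Computational Complexity

In both theorems below, the association measure is arbitrary but fixed. The network is binary and faithful, with $n$ features, in-degree at most five, and an MB of size four.

**Theorem 3 (Arbitrary Discarding).** Let $10\le s\le m\le n/(312s)$ be integers. There is a network on which every eager search has space at most $s$, while every strongest-first search with space at most $m$ has time at least
$$\left\lfloor\sqrt{\frac{n}{78\,sm}}\right\rfloor^{\lfloor(s-6)/4\rfloor}=\left(\frac n{sm}\right)^{\Omega(s)}.$$

*Proof:* Let $K=\lfloor(s-6)/4\rfloor$, $q=\lfloor\sqrt{n/(78sm)}\rfloor\ge2$, and $W=6qm$.

*1) The network.* Take layers $0,\dots,K-1$ of $W$ blocks each, followed by a root that calls every block of layer $K-1$. Blocks in layer 0 are single nodes. Each block in the other layers has $13q$ positions, and each position calls a block of the preceding layer.

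We choose the calls so that any $m$ blocks of a layer $k\ge1$ together call more than $W/2$ distinct blocks. For independent uniform calls, a union bound over the two sets of blocks bounds the failure probability in one layer by $2^{2W}2^{-13qm}<1$. So suitable calls exist.

The number of features is at most
$$2+6W+(K-1)\,52qW\le312Kq^2m\le78sq^2m\le n.$$
The depth is $K$, so Lemma 4 bounds the eager space by $s$.

*2) Counting intervals.* Consider a search with space at most $m$. We may assume that it stops. Call an interval of rounds *$k$-rich* if the ports of at least $2m$ distinct blocks of layer $k$ are entered in it.

We claim that for $1\le k<K$, every $k$-rich interval contains $q$ disjoint $(k-1)$-rich intervals. At its start, at most $m$ nodes are touched. Hence at least $m$ of its $2m$ blocks start with an untouched track. Applying Lemma 3 backward from the port shows that every node of such a track is entered within the interval. Applying it again shows that every port called by such a block is full at some moment of the interval.

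There are more than $3qm$ of these called ports, and at most $m$ were touched at the start. So at least $2qm$ distinct ports of layer $k-1$ are entered in the interval. Cutting the interval after every $2m$ first entries proves the claim.

*3) Conclusion.* The search cannot stop without the twins of $p_N$, since they are parents of $T$. By Lemma 3 it enters all $W\ge2qm$ ports of layer $K-1$. Its run thus contains $q$ disjoint $(K-1)$-rich intervals, and hence $q^K$ disjoint $0$-rich intervals. Each contains an admission. ∎

If also $m\le(n/s)^{1-\delta}$ for fixed $\delta>0$, this bound is $(n/s)^{\Omega(s)}$, which matches (2). In this range, extra space and the best possible discarding policy improve the worst-case exponent of the eager search by at most a constant factor.

For pruning searches, the obstruction persists until nearly all features are held.

**Theorem 4 (Arbitrary Pruning Times).** Let $0<\varepsilon\le1/2$, and let $s$ be an integer with $10\le s\le\varepsilon^2n/24$. There is a network on which every eager search has space at most $s$, while every pruning search with space at most $(1-\varepsilon)n$ has time at least
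$$\left\lfloor\frac{\varepsilon^2n}{12s}\right\rfloor^{\lfloor(s-6)/4\rfloor}.$$

*Proof:* Put
$$K=\Big\lfloor\frac{s-6}4\Big\rfloor,\quad b=\Big\lfloor\frac{\varepsilon^2n}{12s}\Big\rfloor,\quad r=\Big\lceil\frac4\varepsilon\Big\rceil,\quad B=\Big\lfloor\frac{(1-\varepsilon/2)n}{2r}\Big\rfloor.$$

*1) The network.* Take $r$ *filler* blocks, each a track of length $B$ without calls. Follow them by blocks $L_0,\dots,L_K$, where $L_0$ is a single node and $L_K$ is the root. For $k\ge1$, block $L_k$ calls the $r$ fillers in order and then $L_{k-1}$, and makes this sequence of calls $b$ times in all.

The depth is $K$. Since $r+1\le6/\varepsilon$, the number of features is
$$2rB+4+4K(r+1)b\le(1-\varepsilon/2)n+s(r+1)b\le n.$$
Since $r\le5/\varepsilon$ and $n\ge240/\varepsilon^2$, the number of features in any $r-1$ fillers is
$$2B(r-1)\ge(1-3\varepsilon/4)n-2r>(1-\varepsilon)n.\tag{4}$$

*2) Freshness.* We show that all calls are fresh as long as the search has not held more than $(1-\varepsilon)n$ features. Otherwise, consider the first call that is not fresh, and let $f$ be the block called.

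By Lemma 4(a), the search has followed the schedule so far. Nodes attached to $f$ are entered only during calls to $f$, so there was an earlier call to $f$. Since the end of the last such call, the search has completed calls to at least $r-1$ distinct fillers. This holds because the fillers are called cyclically, and every call to an $L_k$ directly follows calls to all of them.

By (4), the search must have pruned in this period. By Lemma 4(c), that pruning left every node attached to $f$ untouched, and none has been entered since. So the call is fresh, a contradiction.

*3) Conclusion.* The search follows the whole schedule, in which the node of $L_0$ appears $b^K$ times. Lemma 4 gives the bound on the eager space. ∎

This yields the worst-case price of keeping the candidate set nearly irredundant. Say that a pruning search has *slack* $\alpha$ if $|\mathbf C|\le\alpha|\mathrm{core}(\mathbf C)|$ at the end of every round.

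**Corollary 1.** For $1\le\alpha\le n/960$, the least worst-case time of a pruning search with slack $\alpha$, over faithful networks with $n$ features, is $(2\alpha)^{\Theta(n/\alpha)}$.

*Proof:* For the lower bound, use Theorem 4 with $\varepsilon=1/2$ and $s=\lfloor n/(96\alpha)\rfloor$. Until the search first holds more than $n/2$ features, all calls are fresh, so its cores have size at most $s$. After the next admission it therefore holds at most $\alpha s+1\le n/2$ features. By induction its space is at most $n/2$, and its time is at least $\lfloor2\alpha\rfloor^{\lfloor(s-6)/4\rfloor}$.

For the upper bound, prune only when the slack condition requires it. The resulting cores are distinct and have size below $n/\alpha$, so there are at most $(e\alpha)^{n/\alpha}$ prunings. At most $n$ admissions occur in any period without a pruning. ∎

## 5 THE SKIP ALGORITHM

We now show that the long runs above are not forced by the use of small conditioning sets.

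### 5.1 Algorithm Description

Fix any ranking $X_1,\dots,X_n$, for example BAMB's, and put $\mathbf U_k=\{X_1,\dots,X_k\}$. A feature is *wrong* at $\mathbf Z$ if it is redundant in $\mathbf Z$, or if it lies outside $\mathbf Z$ and is dependent on $T$ given $\mathbf Z$. One CI test decides this.

The *ranked search* starts from $\emptyset$ and repeatedly inserts or deletes the first wrong feature. This is the least-index rule [14]. With BAMB's ranking it is a strongest-first search under the marginal rule.

By (1), exactly one set agrees with $\mathbf Z$ outside $\mathbf U_k$ and has no wrong feature in $\mathbf U_k$, namely
$$A(\mathbf Z,k)=(\mathbf Z\setminus\mathbf U_k)\cup\mathrm{core}(\mathbf Z\cup\mathbf U_k).$$
A guess for this set can therefore be verified with $k$ tests. SKIP uses verified guesses to jump over parts of the ranked search.

It maintains the set $\mathcal V$ of DAGs on $\mathbf U\cup\{T\}$ whose d-separations agree with all answers so far. Each $J\in\mathcal V$ predicts a set $A_J(\mathbf Z,k)$. It also maintains a size limit $t$, initially 0. The initial invocation is SKIP$(\emptyset,n)$.

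**ALGORITHM 1:** SKIP$(\mathbf Z,k)$

1. If $k=0$, return $\mathbf Z$.
2. If more than half of $\mathcal V$ predicts the same set $\mathbf Y$, and $|\mathbf Y|\le t$, test $X_1,\dots,X_k$ at $\mathbf Y$. If none is wrong, return $\mathbf Y$.
3. Set $\mathbf Y\leftarrow$ SKIP$(\mathbf Z,k-1)$. Test $X_k$ at $\mathbf Y$. If it is not wrong, return $\mathbf Y$.
4. Set $\mathbf Z'\leftarrow\mathbf Y\,\triangle\,\{X_k\}$ and $t\leftarrow\max(t,|\mathbf Z'|)$. Return SKIP$(\mathbf Z',k-1)$.

### 5.2 Correctness and Complexity

**Theorem 5.** For every faithful network and every ranking, SKIP returns the MB after $O(n^4)$ CI tests, all involving $T$. If the ranked search has space $s$, every test conditions on at most $s$ features. SKIP need not know $s$. Its computation between tests is exponential.

*Proof:* *1) Correctness.* Let $\mathbf Y=A(\mathbf Z,k-1)$. If $X_k$ is not wrong at $\mathbf Y$, uniqueness gives $A(\mathbf Z,k)=\mathbf Y$. Otherwise $A(\mathbf Z,k)\ne\mathbf Y$. Neither set has a wrong feature in $\mathbf U_{k-1}$, so they must differ at $X_k$. Hence $A(\mathbf Z,k)=A(\mathbf Y\triangle\{X_k\},k-1)$.

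This argument applies to every DAG consistent with the answers. By induction on $k$, when SKIP$(\mathbf Z,k)$ returns, its output equals $A_J(\mathbf Z,k)$ for all remaining $J\in\mathcal V$. The true DAG always remains, and $A(\emptyset,n)$ is the MB.

*2) Conditioning sets.* The same induction describes the ranked search started at $\mathbf Z$. It first reaches $A(\mathbf Z,k-1)$, then flips $X_k$ if that feature is wrong, and then reaches $A(\mathbf Z,k)$. So every argument and output of SKIP lies on the path of the ranked search from $\emptyset$, and $t\le s$. Every argument and output has size at most the current $t$, and hence so does every conditioning set.

*3) Number of tests.* Say that an invocation *fails* if it reaches line 3. At the start of a failed invocation, either the true answer has size greater than $t$, or at most half of $\mathcal V$ predicts it. By the time it returns, either $t$ has increased or $|\mathcal V|$ has at least halved.

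Failed invocations with no failed descendant occupy disjoint periods of time. Initially $|\mathcal V|\le3^{n(n+1)/2}$, and always $t\le n$, so there are $O(n^2)$ such invocations. The recursion has depth $n$, so there are $O(n^3)$ failed invocations in all. Each has at most two children, and every invocation makes at most $n+1$ tests of its own. The total is $O(n^4)$. ∎

**Corollary 2.** On the networks of Theorems 3 and 4, SKIP with the marginal association ranking finds the MB with $O(n^4)$ tests, each conditioning on at most $s$ features.

*Proof:* By Lemma 1(a), the ranking respects the node order. In the eager trace of Lemma 4, features become redundant only when a track node $v$ is filled. Their nodes precede $v$, whereas all dependent features outside $\mathbf C$ then belong to nodes after $v$. So the ranked search deletes all redundant features before its next admission. It therefore coincides with an eager search, whose space is at most $s$. ∎

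Table 2. Costs on the hard networks, in the parameter ranges of the cited results

| Method | Space | Cost |
|---|---|---|
| Eager search, by (2) and Theorem 4 | $s$ | $(n/s)^{\Theta(s)}$ admissions |
| Any strongest-first search, by Theorem 3 | $m$ | $(n/(sm))^{\Omega(s)}$ admissions |
| Any pruning search, by Theorem 4 with fixed $\varepsilon$ | $(1-\varepsilon)n$ | $(n/s)^{\Omega(s)}$ admissions |
| No pruning until the end | $n$ | at most $n$ admissions |
| SKIP, by Corollary 2 | conditioning sets of size $s$ | $O(n^4)$ tests, exponential computation |

## 6 CONCLUSIONS

We have shown that admitting the strongest dependent feature and keeping few candidates do not together guarantee efficient MB discovery. Even where pruning holds the candidate set to $s$ features, a search can need $(n/s)^{\Omega(s)}$ admissions. In the range of Theorem 3, no discarding policy with space $(n/s)^{1-\delta}$ avoids this cost, whereas an algorithm that may test guessed sets needs only polynomially many tests.

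These are worst-case results for exact tests. The hard networks have very weak associations, and for pruning searches this is unavoidable: with a binary target, at most $1/\tau$ admissions can each gain $\tau$ bits. Our results therefore do not conflict with BAMB's reported performance on benchmarks.

Two questions remain open. One is the exact trade-off for arbitrary discarding when $m$ is near or above $n/s$. The other is whether the guarantee of Theorem 5 can be achieved with polynomial computation.
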